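# Generic Inconsistency of Purely Conditional Pseudolikelihood Estimators for Nonparametric Poisson Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

For discrete data, an entropy condition ensures that a maximum pseudolikelihood (MPL) estimator recovers the marginals and conditionals from which it is built. We show that this conclusion does not extend to the joint distribution in the nonparametric Poisson mixture model for repeated counts, although each conditional identifies the model and maximum likelihood is always consistent. We construct a mixing distribution with a finite exponential moment for which every pseudolikelihood without a marginal term fails. With probability 1, the conditionals fitted by its exact maximizers converge to the truth, while the fitted probability of every outcome tends to zero. Failure along a subsequence occurs for all mixing distributions outside a meagre set. For Besag's pseudolikelihood, an exponential moment of sufficiently high order restores consistency, so the tail of our example is the lightest possible up to the constant in the exponent.

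## 1 Introduction

Let $\boldsymbol X=(X_1,\dots,X_q)$, $q\ge2$, be counts that are independent and Poisson with common mean $\Lambda$, given a latent variable $\Lambda\sim G$. The probability mass function (PMF) of $\boldsymbol X$ is

$$f_G(\boldsymbol x)=\int p_\lambda(\boldsymbol x)\,G(d\lambda),\qquad p_\lambda(\boldsymbol x)=\prod_k \frac{e^{-\lambda}\lambda^{x_k}}{x_k!}.$$

Here $G$ ranges over the set $\mathcal G$ of all probability measures on $[0,\infty)$. We observe an independent sample $\boldsymbol X_1,\dots,\boldsymbol X_n$ from $f_0=f_{G_0}$. The maximum likelihood (ML) estimator, in the sense of Kiefer & Wolfowitz (1956), is strongly consistent for every $G_0$; see Simar (1976), Pfanzagl (1988), and the review of Chen (2017).

A pseudolikelihood (PL) is a weighted sum of marginal and conditional log-likelihoods. Write $\boldsymbol X^S$ for the subvector indexed by $S$, and use the symbols $p_\lambda$ and $f_G$ for vectors of any length. The general form is

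$$\mathcal L_n(G)=\sum_{i=1}^n\sum_S c_S\log f_G(\boldsymbol X_i^S)+\sum_{i=1}^n\sum_{A,B}d_{A,B}\log f_G(\boldsymbol X_i^A\mid \boldsymbol X_i^B).\tag{1}$$

The sets $S,A,B\subset\{1,\dots,q\}$ are nonempty, $A$ and $B$ are disjoint, and the weights $\boldsymbol c,\boldsymbol d$ are nonnegative and not all zero. We call the PL *purely conditional* if $\boldsymbol c=\boldsymbol 0$, as in Besag (1975). An MPL estimator is any maximizer $\tilde G_n$ of (1) over $\mathcal G$, and $\tilde f_n$ denotes its PMF.

Consistency of parametric MPL estimators is treated in Lindsay (1988) and Arnold & Strauss (1991). For arbitrary discrete models, finite entropy suffices for consistency of the ML estimator of the PMF (Rao, 1958; Seo & Lindsay, 2013), and Bahadur (1958) showed that some condition is needed. Nguyen (2017) extended the entropy argument to (1). The conclusion there covers only the marginals and conditionals that have positive weight. Convergence of the joint PMF is left out because these components may fail to identify it, and the same caveat is attached to mixing distributions (Nguyen, 2017, Remarks 1–3).

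We show that the restriction cannot be removed even when identifiability holds. Let $\mathcal E$ consist of those $G_0\ne\delta_0$ for which $\int e^{\kappa\lambda}G_0(d\lambda)<\infty$ for some $\kappa>0$. Throughout $\mathcal E$, the fitted components of every PL converge. Nevertheless, **the MPL estimator of the joint PMF, or of $G_0$, is consistent throughout $\mathcal E$ if and only if $\boldsymbol c\neq\boldsymbol 0$.** For each $q$, a single $G_0\in\mathcal E$ defeats all purely conditional PLs: almost surely, all of the fitted mass escapes to infinity. When the conditioning sets have a common size, we also show that this cannot happen if $\kappa$ exceeds an explicit constant.

The closest earlier observation that we know of is that criteria which ignore normalizing constants are insensitive to the weights of well-separated modes. See Wenliang & Kanagawa (2020) for score-based methods, and Koehler et al. (2023) for the resulting loss of efficiency and its counterpart for PLs. Insensitivity alone does not determine which way a maximizer errs. We show that an asymmetric gap in the sample forces it to move mass outward, and we arrange for such a gap to be present at every large sample size. Unlike Bahadur's examples, ours uses a standard model. Unlike the inconsistent composite likelihoods of Ogden (2014), it involves no misspecification.

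Section 2 contains the results and their proofs. Section 3 applies them to three familiar PLs.

## 2 Main Result

Index the terms of (1) that have positive weight by $j$, so that

$$\mathcal L_n(G)=\sum_{i=1}^n\sum_j w_j\log f_G(\boldsymbol X_i^{A_j}\mid \boldsymbol X_i^{B_j}),\qquad w_j>0.$$

A marginal term has $B_j=\emptyset$, and the empty vector has probability 1. Put $U_j=A_j\cup B_j$, and set $\mathcal L_n(G)=-\infty$ if some $f_G(\boldsymbol X_i^{U_j})$ vanishes. A *cell* of term $j$ is a possible value $(\boldsymbol z,\boldsymbol y)$ of $(\boldsymbol X^{B_j},\boldsymbol X^{A_j})$. We write $\|\boldsymbol x\|$ for the sum of the entries of $\boldsymbol x$, and

$$\pi_{\boldsymbol z}(d\lambda)=p_\lambda(\boldsymbol z)\,G(d\lambda)/f_G(\boldsymbol z)$$

for the posterior under $G$. Thus $f_G(\boldsymbol y\mid\boldsymbol z)=\int p_\lambda(\boldsymbol y)\,\pi_{\boldsymbol z}(d\lambda)$. Throughout, $L=\lceil\log n\rceil$ and $\epsilon_n=L^{q+1}/n$.

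*Remark* 1. Each term identifies $G$. Indeed, $f_G(\cdot\mid\boldsymbol 0)$ is a Poisson mixture whose mixing distribution is proportional to $e^{-|B_j|\lambda}G(d\lambda)$. Its generating function gives the Laplace transform of that distribution, and hence determines $G$.

The first lemma includes the PL version of the self-consistency equation of Laird (1978).

**Lemma 1.** *Suppose that $\|\boldsymbol X_i^{B_j}\|=0<\|\boldsymbol X_i^{A_j}\|$ for some $i,j$. Then an MPL estimator exists. Every MPL estimator $G$ differs from $\delta_0$ and satisfies, for each Borel set $E$,*

$$\sum_{i,j}w_j\left[\pi_{\boldsymbol X_i^{U_j}}(E)-\pi_{\boldsymbol X_i^{B_j}}(E)\right]=0.\tag{2}$$

*Proof.* All summands of $\mathcal L_n$ are nonpositive. Hence, if $\mathcal L_n(G)\ge\mathcal L_n(\delta_1)$, every conditional probability in $\mathcal L_n(G)$ is at least some $\rho>0$ that does not depend on $G$. Choose $R\geq1$ such that $p_\lambda(\boldsymbol X_i^{A_j})\le\rho/2$ for all $i,j$ and all $\lambda>R$. Conditioning $G$ on $[0,R]$ removes only below-average values from each posterior average, so it does not decrease $\mathcal L_n$.

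The probability measures on $[0,R]$ form a weakly compact set. On this set $\mathcal L_n$ is continuous away from $\delta_0$, and the assumed observation makes it tend to $-\infty$ at $\delta_0$. A maximizer therefore exists. To obtain (2), differentiate $\mathcal L_n$ at $s=0$ along the normalizations of $(1+s1_E)G$. □

Call a cell *frequent* if $f_0(\boldsymbol z,\boldsymbol y)\ge L^4\epsilon_n$.

**Lemma 2.** *Let $G_0\in\mathcal E$. With probability 1, for all large $n$, an MPL estimator exists, all observed counts are $O(L)$, and for each term $j$,*

$$\sum_{\boldsymbol z,\boldsymbol y}f_0(\boldsymbol z)\left(\sqrt{f_G(\boldsymbol y\mid\boldsymbol z)}-\sqrt{f_0(\boldsymbol y\mid\boldsymbol z)}\right)^2=O(\epsilon_n)\tag{3}$$

*uniformly over MPL estimators $G$. Moreover, uniformly over frequent cells,*

$$f_G(\boldsymbol y\mid\boldsymbol z)=(1+O(L^{-2}))\,f_0(\boldsymbol y\mid\boldsymbol z),\tag{4}$$

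*and at least $nf_0(\boldsymbol z)/2$ observations have $\boldsymbol X_i^{B_j}=\boldsymbol z$.*

*Proof.* Since $f_0$ is positive, Lemma 1 eventually applies. The counts have an exponential moment, so by the Borel–Cantelli lemma they are eventually all at most $CL$, for a constant $C$.

Let $\hat f$ be the empirical PMF and let $K$ denote Kullback–Leibler divergence. At most $(n+1)^{(CL+1)^q}$ empirical PMFs are supported on $[0,CL]^q$. Each such PMF $g$ occurs with probability at most $e^{-nK(g,f_0)}$ (Cover & Thomas, 2006, Thm. 11.1.4). Another application of Borel–Cantelli gives $K(\hat f,f_0)=O(\epsilon_n)$.

Let $K_j(G)\geq0$ be the divergence of $\hat f(\boldsymbol z,\boldsymbol y)$ from $\hat f(\boldsymbol z)f_G(\boldsymbol y\mid\boldsymbol z)$ on the cells of term $j$. An MPL estimator minimizes $\sum_jw_jK_j$, and the chain rule gives $K_j(G_0)\le K(\hat f,f_0)$. Hence $K_j(G)=O(\epsilon_n)$.

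Squared Hellinger distance is bounded by divergence and does not increase under marginalization. The triangle inequality now gives (3), and (4) follows by keeping a single summand. The last assertion follows in the same way from the Hellinger bound between $\hat f(\boldsymbol z)$ and $f_0(\boldsymbol z)$. □

By (3), every MPL estimator is consistent on $\mathcal E$ in the sense of Nguyen (2017).

Next put $h(x,\lambda)=x\log(x/\lambda)-x+\lambda$, which increases as $\lambda$ moves away from $x$. Stirling's bounds, for integers $x\ge1$, and Taylor's theorem, for real $x,\lambda>0$, give

$$\frac{e^{-h(x,\lambda)}}{e\sqrt x}\le p_\lambda(x)\le e^{-h(x,\lambda)},\qquad \frac{(x-\lambda)^2}{2\max(x,\lambda)}\le h(x,\lambda)\le\frac{(x-\lambda)^2}{2\min(x,\lambda)}.\tag{5}$$

**Lemma 3.** *Let $G\ne\delta_0$, and let $(\boldsymbol z,\boldsymbol y)$ be a cell with $y_1\geq1$. The interval $V=\{\lambda:h(y_1,\lambda)\le\log[2/f_G(\boldsymbol y\mid\boldsymbol z)]\}$ satisfies*

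$$G(V)\ge\int_Vp_\lambda(\boldsymbol z)\,G(d\lambda)\ge \tfrac12 f_G(\boldsymbol z,\boldsymbol y).$$

*Proof.* Outside $V$ we have $p_\lambda(\boldsymbol y)\le f_G(\boldsymbol y\mid\boldsymbol z)/2$. The complement of $V$ therefore contributes at most half of $\int p_\lambda(\boldsymbol z)p_\lambda(\boldsymbol y)\,G(d\lambda)$. On $V$, use $p_\lambda(\boldsymbol y)\le1$. □

We now define the example. For small $\eta>0$, put $\beta=\eta^6$ and $\lambda_k=(1+\eta)^k$, and let

$$\psi(\lambda)=\beta\lambda_k+\eta^5(\lambda-\lambda_k),\qquad \lambda_k\le\lambda<\lambda_{k+1},\quad k\ge0.$$

This is a sawtooth that rises from $\beta\lambda_k$ to $2\beta\lambda_k$ on its $k$th tooth. Let $G_\eta$ have density proportional to $e^{-\psi}$ on $[1,\infty)$. Since $\beta\lambda\le\psi(\lambda)\le2\beta\lambda$, we have $G_\eta\in\mathcal E$.

**Theorem 1.** *Let $q\ge2$ and $\gamma>0$, and let $\eta$ be sufficiently small in terms of $q$ and $\gamma$. Suppose that $G_0$ equals a positive multiple of $G_\eta$ outside some bounded interval, and that $\boldsymbol c=\boldsymbol 0$. With probability 1, for all large $n$, an MPL estimator exists and every MPL estimator satisfies*

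$$\tilde G_n([0,\gamma\log n])\le n^{-\gamma}.\tag{6}$$

*In particular, $\tilde f_n(\boldsymbol x)\to0$ for every $\boldsymbol x$, and $\sum_{\boldsymbol x}|\tilde f_n(\boldsymbol x)-f_0(\boldsymbol x)|\to2$.*

The idea is that the sample thins out gradually along one tooth, leaves a gap, and resumes abruptly at the next tooth. The smallest counts to the right of the gap lie far below their latent means, whereas the largest counts to the left lie close to theirs. Equation (2) can balance the two sides only if the left side receives very little mass.

*Proof.* Number the terms so that $r=|B_1|\geq1$ is the smallest conditioning size, and put $u=|U_1|$. Then $|U_j|\ge r+1$ for every $j$. Let $G$ be any MPL estimator, and work on the event of Lemma 2.

Except when that lemma is quoted, constants in $O(\cdot)$ depend only on $q$. Terms $o(\cdot)$ refer to $n\to\infty$ and may also depend on $\eta$, $G_0$, and the weights. The locations chosen below depend on $n$ only through $L$. We can therefore apply Borel–Cantelli over $L$, using the first $\lfloor e^L\rfloor$ observations for each $L$.

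*Step 1: the gaps.* Put $L'=(1-\eta^3)L$ and $\sigma=\eta^{-3}L$. Let $k_0$ be the first index with $2\beta\lambda_{k_0}>L'$. For $k\in\{k_0,k_0+1\}$, let $\xi_k$ be the point of tooth $k$ at which $\psi=L'$, and put

$$a_k=\lfloor\xi_k\rfloor,\qquad D_k=\frac{\lambda_{k+1}-\xi_k}{\sigma}=\frac{2\beta\lambda_k-L'}{\eta^2L}.$$

Then $0<D_{k_0}\le1/\eta$ and $1/(2\eta)\le D_{k_0+1}\le3/\eta$.

Every point of $[\lambda_{k_0-1},\lambda_{k_0+3}]$ equals $(1+O(\eta))L/(2\beta)$, and the teeth in this range have length of order $\sigma/\eta^2$. For $x,\lambda$ in this range, (5) gives

$$h(x,\lambda)=(1+O(\eta))\,L\,(x-\lambda)^2/\sigma^2.\tag{7}$$

*Step 2: from the origin to a wide gap.* Write $F_G(x)=f_G(x,\dots,x)$, with $u$ entries, and $F_0=F_{G_0}$. Put $x^*=\lceil\lambda_{k_0+1}\rceil$.

We have $\psi\le L'$ on $[1,\xi_{k_0}]$ and on $[\lambda_{k_0+1},\xi_{k_0+1}]$. Let $x$ be an integer with $1\le x\le a_{k_0}$ or $x^*<x\le a_{k_0+1}$. Every cell with entries in $\{x-1,x\}$ then has true probability at least $e^{-L'-o(L)}$, and so is frequent. For bounded $x$ this follows from positivity of $f_0$. Otherwise it follows by integrating over $\lambda\in[x-1,x]$.

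For a vector of length $u$, the ratio $f_G/f_0$ depends only on the sum of the entries. Any two consecutive sums between $u(x-1)$ and $ux$ are realized by two of the above cells that differ in a single coordinate of $A_1$. These cells have the same conditioning value. By (4), their ratios $f_G/f_0$ agree up to a factor $1+O(L^{-2})$.

The number of such comparisons is linear in $L$. Hence $F_G/F_0$ is constant, up to a factor $1+o(1)$, on each of the ranges $[0,a_{k_0}]$ and $[x^*,a_{k_0+1}]$. It follows that

$$F_G(a_{k_0})\ge e^{-L}F_G(0),\qquad F_G(a_{k_0+1})\ge e^{-L}F_G(x^*).$$

Apply Lemma 3 to the cell of term 1 whose entries all equal $a_{k_0}$. Its fitted conditional probability is at least $2e^{-L}$. By (7), $G$ gives mass at least $F_G(a_{k_0})/2$ to the points within $2\sigma$ of $a_{k_0}$. Integrating over these points yields

$$F_G(x^*)\ge \tfrac12F_G(a_{k_0})\exp\{-2u(D_{k_0}+3)^2L\}.$$

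Choose $k=k_0$ if $D_{k_0}\ge\eta^{-1/3}$, and $k=k_0+1$ otherwise. Write $\xi=\xi_k$, $a=a_k$, $D=D_k$, and $\mu=\lambda_{k+1}$. In both cases,

$$\eta^{-1/3}\le D\le3/\eta,\qquad F_G(a)\ge F_G(0)\exp\{-O(\eta^{1/3})DL\}.\tag{8}$$

*Step 3: the left side of the gap.* Realize the sample together with its latent variables. Call observation $i$ *left* if $\Lambda_i<\mu$, and *right* otherwise.

The function $\eta^5\lambda-\psi(\lambda)$ is positive and nondecreasing, and equals $\eta^5\xi-L'$ on tooth $k$. Also $\log(1+\eta^5)\ge\eta^5-\eta^{10}/2$ and $\mu\le L/\beta$. Thus, for $0\le x\le\mu$,

$$\begin{aligned}\mathbb P(\Lambda<\mu,\ X_1\ge x)&\le(1+\eta^5)^{-x}\,\mathbb E\big[e^{\eta^5\Lambda};\Lambda<\mu\big]\\&\le\exp\{-L'+\eta^5(\xi-x)+\eta^4L+o(L)\}.\end{aligned}\tag{9}$$

At $a^+=\lceil\xi+2\eta\sigma\rceil$, this bound is at most $\exp\{-L-\eta^3L/2\}$. By Borel–Cantelli, eventually every count of every left observation is less than $a^+$.

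Now consider the cell $(\boldsymbol z,\boldsymbol y)$ of term 1 whose entries all equal $a$. For $\lambda\ge\mu$ we have $p_\lambda(a)\le p_\mu(a)\le e^{-L}$. Since $r\ge1$, (9) gives

$$f_0(\boldsymbol z)\le\mathbb P(X_1=a)\le e^{-L'+\eta^4L+o(L)}.$$

The cell has true probability at least $e^{-L'-o(L)}$, so (4) gives $f_G(\boldsymbol y\mid\boldsymbol z)\ge e^{-\eta^4L-o(L)}$. Lemma 3 and (7) now imply

$$G(I)\ge\tfrac12F_G(a),\qquad I=[a-\eta\sigma,\ a+\eta\sigma].\tag{10}$$

*Step 4: the right observations.* Define constants, depending only on $r$, by

$$v_0=\frac1{\sqrt{2(r+1)}},\qquad\tau=\frac13\left(\frac1{\sqrt{2r}}-v_0\right),\qquad v=v_0+\tau.$$

They satisfy $r(v+\tau)^2<1/2<(r+1)v^2$. Put

$$t=\mu-v\sigma,\qquad b=\lfloor\mu-(v+\tau)\sigma\rfloor.$$

Since $D$ is large, $I$ lies below $a^+$, and $a^+<b<t<\mu$. Both $G_0([\mu,\mu+1])$ and $G_0([\mu,\infty))$ equal $e^{-\beta\mu+o(L)}$, where $\beta\mu=(1/2+O(\eta))L$.

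Fix $j$, and let $m=|U_j|\ge r+1$. Given $\Lambda\ge\mu$, Chernoff's bound shows that $\|\boldsymbol X^{U_j}\|<mt$ has probability at most $e^{-mh(t,\mu)}$. Because $mv^2>1/2$, (7) and Borel–Cantelli show that eventually

$$\|\boldsymbol X_i^{U_j}\|\ge mt\quad\text{for every right observation } i.\tag{11}$$

Next let $W_j$ be the sum of $p_t(\boldsymbol X_i^{U_j})/p_\mu(\boldsymbol X_i^{U_j})$ over right observations $i\le e^L$, and put $\theta=v_0/v<1$. Subadditivity of $s\mapsto s^\theta$ and the Poisson generating function give

$$\begin{aligned}\mathbb E W_j^\theta&\le e^LG_0([\mu,\infty))\exp\big\{m\big[\theta(\mu-t)+\mu\big((t/\mu)^\theta-1\big)\big]\big\}\\&\le\exp\big\{\big[\tfrac12-(r+1)\theta(1-\theta)v^2+O(\eta)\big]L\big\}\\&=\exp\big\{\theta\big[\tfrac12-(r+1)\tau^2+O(\eta)\big]L\big\}.\end{aligned}$$

The second line is a Taylor expansion in $(\mu-t)/\mu=O(\eta^3)$. By Markov's inequality and Borel–Cantelli, eventually

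$$W_j\le\exp\big\{\big[\tfrac12-(r+\tfrac12)\tau^2\big]L\big\}.\tag{12}$$

*Step 5: their contribution to (2).* Let $\boldsymbol b=(b,\dots,b)$ have $r$ entries, and let $\boldsymbol y$ have $u-r$ entries equal to $\lfloor\mu\rfloor$. Put

$$Q=e^{-\beta\mu}p_\mu(\boldsymbol b)=\exp\big\{-\big[\tfrac12+r(v+\tau)^2+O(\eta)\big]L\big\}.$$

This is exponentially larger than $e^{-L}$. Integration over $[\mu,\mu+1]$ gives $f_0(\boldsymbol b,\boldsymbol y)\ge Qe^{-o(L)}$. Splitting at $\mu$ and using (9) gives $f_0(\boldsymbol b)\le Qe^{o(L)}+e^{-L}$.

The cell $(\boldsymbol b,\boldsymbol y)$ is therefore frequent, and $f_G(\boldsymbol y\mid\boldsymbol b)=e^{-o(L)}$. By Lemma 2, the number $N$ of observations with $\boldsymbol X_i^{B_1}=\boldsymbol b$ tends to infinity and satisfies

$$N\ge e^{(1/2-O(\eta))L}\,p_\mu(\boldsymbol b).\tag{13}$$

All of these observations are right, because $b>a^+$.

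For this cell, the interval $V$ of Lemma 3 lies within $o(L)$ of $\mu$. On $V$ we have $p_\lambda(\boldsymbol x)/p_\mu(\boldsymbol x)=e^{o(L)}$, uniformly for $\boldsymbol x=\boldsymbol b$ and for all observed subvectors $\boldsymbol x$, since their entries are at most a constant times $L$. Integrating over $V$ gives

$$f_G(\boldsymbol x)\ge e^{-o(L)}\,\frac{p_\mu(\boldsymbol x)}{p_\mu(\boldsymbol b)}\,f_G(\boldsymbol b).$$

Take $\boldsymbol x=\boldsymbol X_i^{U_j}$ for a right observation. The ratio $p_\lambda(\boldsymbol x)/p_\lambda(\boldsymbol b)$ is proportional to $e^{-(m-r)\lambda}\lambda^{\|\boldsymbol x\|-rb}$. By (11) and $b<t$, it increases on $(0,t]$. Both probabilities vanish at $\lambda=0$. Hence, with $E=[0,t]$,

$$\pi_{\boldsymbol x}(E)\le e^{o(L)}\,\frac{p_t(\boldsymbol x)}{p_\mu(\boldsymbol x)}\,\frac{p_\mu(\boldsymbol b)}{p_t(\boldsymbol b)}\,\pi_{\boldsymbol b}(E).$$

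Now $p_t(\boldsymbol b)=e^{-(r\tau^2+O(\eta))L}$. Summing and applying (12) and (13), we obtain

$$\sum_{i\text{ right}}\sum_jw_j\,\pi_{\boldsymbol X_i^{U_j}}(E)\le e^{-(\tau^2/2-O(\eta))L}N\pi_{\boldsymbol b}(E)=o(N)\,\pi_{\boldsymbol b}(E).$$

Let $\alpha=a-\eta\sigma$ be the left endpoint of $I$. Keeping only the $N$ conditioning values equal to $\boldsymbol b$, we conclude that eventually

$$\sum_{i\text{ right}}\sum_jw_j\left[\pi_{\boldsymbol X_i^{B_j}}(E)-\pi_{\boldsymbol X_i^{U_j}}(E)\right]\ge\pi_{\boldsymbol b}(E)\ge G(I)\,p_\alpha(b)^r.\tag{14}$$

*Step 6: the balance.* By (2), the left side of (14) is at most

$$\sum_{i\text{ left}}\sum_jw_j\,\pi_{\boldsymbol X_i^{B_j}}((t,\infty)).$$

Each conditioning vector $\boldsymbol z$ in this sum has at least $r$ entries, all below $a^+$. For $\lambda>t$, $\lambda'\in I$, and $x\le a^+$,

$$\frac{p_\lambda(x)}{p_{\lambda'}(x)}\le\frac{p_\lambda(a^+)}{p_{\lambda'}(a^+)}\le e^Lp_t(a^+)\le1.$$

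Thus $\pi_{\boldsymbol z}((t,\infty))\le[e^Lp_t(a^+)]^r/G(I)$. There are at most $e^L$ observations, so (14) implies

$$G(I)^2\le e^{O(L)}\big[p_t(a^+)/p_\alpha(b)\big]^r.\tag{15}$$

The points $\alpha,a^+,b,t$ all equal $(1+O(\eta^2))\mu$. Using (5) and $D\le3/\eta$,

$$\begin{aligned}h(a^+,t)-h(b,\alpha)&\ge\frac{\sigma^2}{2\mu}\Big[(D-v+O(\eta))^2-(1+O(\eta^2))(D-v-\tau+O(\eta))^2\Big]\\&=(2\tau D+O(1))L.\end{aligned}$$

Therefore (15) gives $G(I)\le\exp\{(-r\tau D+O(1))L\}$. Combining this with (8) and (10), we find for small $\eta$ that

$$\int e^{-q\lambda}\,G(d\lambda)\le F_G(0)\le e^{-\tau DL/2}\le n^{-\tau\eta^{-1/3}/2}.$$

Choose $\eta$ so that $\tau\eta^{-1/3}/2\ge(q+1)\gamma$ for each $r\in\{1,\dots,q-1\}$. Since $e^{-q\lambda}\ge n^{-q\gamma}$ on $[0,\gamma\log n]$, (6) follows. The remaining assertions hold because $p_\lambda(\boldsymbol x)\to0$ as $\lambda\to\infty$. □

The failure is typical in the topological sense that Freedman (1965) used for Bayes estimates.

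**Corollary 1.** *Let $\boldsymbol c=\boldsymbol 0$. There is a subset of $\mathcal G$, whose complement is meagre in both the weak and the total variation topologies, with the following property. For each $G_0$ in it, there is a deterministic subsequence along which, with probability 1, MPL estimators eventually exist and all satisfy $\tilde G_n([0,\log n])\le1/n$.*

*Proof.* Let $P_n(G_0)$ be the probability that MPL estimators exist and all satisfy this bound. The sample space is countable, so $P_n$ is weakly continuous by Scheffé's lemma. The sets

$$O_m=\bigcup_{n\ge m}\{G_0:P_n(G_0)>1-2^{-m}\}$$

are therefore open in both topologies. By Theorem 1 with $\gamma=1$, they contain every $(1-\varepsilon)H+\varepsilon G_\eta$ with $H$ compactly supported and $0<\varepsilon\le1$. Such measures are dense in total variation. On $\bigcap_mO_m$, the conclusion follows from Borel–Cantelli. □

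The next result shows that the counterexample needs $\boldsymbol c=\boldsymbol 0$, and limits how light its tail can be.

**Theorem 2.** *Let $G_0\in\mathcal E$, and assume either of the following:*

*(a) $\boldsymbol c\ne\boldsymbol 0$;*

*(b) all $B_j$ have the same size $r\ge1$, and $\int e^{\kappa\lambda}G_0(d\lambda)<\infty$ for some $\kappa>q(e^r-1)$.*

*Then, with probability 1, every sequence of MPL estimators converges weakly to $G_0$, and $\sum_{\boldsymbol x}|\tilde f_n(\boldsymbol x)-f_0(\boldsymbol x)|\to0$.*

*Proof.* It suffices to prove tightness. By (3), any weak limit then has the correct conditional at $\boldsymbol z=\boldsymbol 0$, and so equals $G_0$ by Remark 1. Scheffé's lemma gives the last assertion.

Take $\kappa>0$ with a finite exponential moment, as specified in case (b), and put $\zeta=1+\kappa/q$. Then $\mathbb E\zeta^{\|\boldsymbol X\|}<\infty$. For an MPL estimator $G$ and any term, (3) gives

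$$\sum_{\boldsymbol y:\,y_1\ge k}f_G(\boldsymbol y\mid\boldsymbol 0)=O(\zeta^{-k}+\epsilon_n)\tag{16}$$

uniformly over integers $k\geq1$. A Poisson variable with mean at least $k$ is at least $k$ with probability at least $1/2$. In case (a), applying (16) to a marginal term therefore gives $G([k,\infty))=O(\zeta^{-k}+\epsilon_n)$, which proves tightness.

In case (b), put $S_n=\max_{i\le n}\|\boldsymbol X_i\|$. We claim that $G$ is supported on $[0,S_n]$. Otherwise, move the mass at each $\lambda>S_n$ to $S_n$, multiplying it by $e^{-r(\lambda-S_n)}$. No denominator $f_G(\boldsymbol X_i^{B_j})$ increases. Every numerator strictly increases, because $e^{-|A_j|\lambda}\lambda^s$ is strictly decreasing on $[S_n,\infty)$ when $s\le S_n$. Renormalizing does not affect the conditionals, so this contradicts maximality.

The left side of (16) is at least $\tfrac12e^{-r(k+1)}G([k,k+1))$, and $\zeta>e^r$. Summing over integers $R\le k\le S_n$ gives

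$$G([R,\infty))=O\big((e^r/\zeta)^R+\epsilon_ne^{rS_n}\big).$$

Since $\zeta^{\|\boldsymbol X\|}$ is integrable, $\zeta^{S_n}=o(n)$ almost surely. Hence $\epsilon_ne^{rS_n}\to0$, and tightness follows. □

*Remark* 2. The pseudo-entropy displayed in Nguyen (2017) adds conditional entropies without weighting the conditioning values. That sum diverges here when $\boldsymbol d\neq\boldsymbol 0$, although the weighted sum used in the proof there is finite on $\mathcal E$. Lemma 2 establishes the conclusion of that theorem directly. Theorem 1 thus shows that this conclusion, together with identifiability and continuity of $G\mapsto f_G$, does not imply consistency of the joint PMF.

*Remark* 3. The proof of (6) uses only equation (2) and the inequality $\mathcal L_n(G)\ge\mathcal L_n(G_0)$. It therefore covers every stationary point that fits at least as well as the truth. We make no claim about all approximate maximizers, or about penalized estimators. The proof also relies on the oscillation of $\psi$, and does not settle the case of a lognormal mixing distribution.

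## 3 Example Applications

**Example 1.** *(Besag's pseudolikelihood)* The PL formed from the $q$ full conditionals has $r=q-1$. Let $\kappa^*$ be the infimum of those $\kappa>0$ for which $\tilde G_n$ is strongly consistent at every $G_0\ne\delta_0$ with $\int e^{\kappa\lambda}G_0(d\lambda)<\infty$. Theorems 1 and 2 give

$$0<\kappa^*\le q(e^{q-1}-1).$$

For paired counts, the upper bound is less than $3.44$. The estimator is consistent when the counts are independent Poisson variables with mean 1. If $\delta_1$ is replaced by $(1-\varepsilon)\delta_1+\varepsilon G_\eta$, for any $0<\varepsilon\le1$ and $\eta$ as in Theorem 1, then the fitted mean eventually exceeds $(\gamma/2)\log n$.

**Example 2.** *(Pairwise criteria)* Cox & Reid (2004) combine bivariate and univariate margins. Consider the contribution

$$\sum_{k<k'}\log f_G(x_k,x_{k'})-\omega\sum_k\log f_G(x_k),\qquad0\le\omega\le\frac{q-1}2.$$

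It can be rewritten as

$$\frac12\sum_{k\ne k'}\log f_G(x_k\mid x_{k'})+\left(\frac{q-1}2-\omega\right)\sum_k\log f_G(x_k).$$

For every $\omega<(q-1)/2$, Theorem 2 gives consistency throughout $\mathcal E$. At $\omega=(q-1)/2$, the criterion is the pairwise conditional likelihood, and Theorem 1 applies.

**Example 3.** *(Conditioning on a baseline count)* Treating the first count as fixed leads to the contribution $\log f_G(x_2,\dots,x_q\mid x_1)$. This omits only one univariate term from the log-likelihood. However large the fixed number $q$ is, that omission turns an estimator that is consistent for every $G_0$ into one that is inconsistent outside a meagre set.

The fitted posterior means remain consistent on $\mathcal E$. Indeed, the mean of $\pi_{\boldsymbol x}$ is

$$(x_q+1)\,\frac{f_G(x_2,\dots,x_q+1\mid x_1)}{f_G(x_2,\dots,x_q\mid x_1)},$$

which converges to its true value by Lemma 2. Under the hypotheses of Theorem 1, the empirical Bayes estimate of $\Lambda$ at each fixed $\boldsymbol x$ is therefore asymptotically correct, while the estimated prior escapes to infinity.
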